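# Almost exact fits in $L^p$-quantile regression and the sharp threshold for its plug-in covariance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression quantile with $m$ coefficients passes through $m$ of the $T$ observations. Near quantile regression replaces the check loss by the differentiable $L^p$-quantile loss with $p$ close to 1, and estimates the covariance matrix by averaging the second derivative of the loss over the residuals. We ask what becomes of the $m$ fitted observations, allowing both $p$ and $m$ to vary with $T$. First, we prove that the residuals near zero behave like $T-m$ independent errors together with $m$ independent errors reweighted by the curvature of the loss. The number of almost exact fits therefore has binomial and Poisson limits. Second, we prove that the plug-in curvature estimator is consistent if and only if $m=o(T^{(p-1)/(2-p)})$, and we find its limit laws otherwise, among them a one-sided stable law. For fixed $m$ the condition reads $(p-1)\log T\to\infty$, and we obtain the limiting coverage of Wald intervals when it fails. Third, we give a corrected estimator that is consistent on both sides of the threshold. The design is deterministic, the errors may be heavy-tailed, and $m$ may grow like any power of $T$ below one.

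**MSC2020 subject classifications.** Primary 62J05; Secondary 62E20, 62F12.

**Key words and phrases:** $L^p$-quantile regression; near quantile regression; exact fit; covariance estimation; growing dimension; stable law.

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978)[9] interpolate as many observations as there are coefficients. Their asymptotic covariance involves the error density, which usually has to be estimated with a bandwidth. The $L^p$-quantile loss, which goes back to Efron (1991)[4] and Chen (1996)[2], is differentiable for $p>1$, and with continuous errors the fit ordinarily interpolates nothing. Lin and Mou (2025)[12] proposed to let $p\to1+$ and called the method near quantile regression. They estimate the density without a bandwidth, by averaging the second derivative of the loss over the residuals. Their consistency theorem for this estimator takes $T\to\infty$ first and $p\to1+$ afterwards, with $m$ fixed.

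This leads to a simple question: *what happens to the $m$ interpolated observations when $p$ leaves 1?* The second derivative of the loss is of order $|r|^{p-2}$, so one residual of order $T^{-1/(2-p)}$ can outweigh the rest of the sample. The answer therefore decides when the covariance estimator can be used.

Several lines of work are related. For $p=1$ and fixed $m$, Knight (2008)[8] studied the covariates of the interpolated observations, and Portnoy (2012)[16] expanded the exact density given in [9]. Lai and Lee (2005)[10] developed the fixed-dimensional theory of $L^p$ regression with fixed $p$. For smooth losses and growing $m$, Mammen (1996)[13] found a loss-dependent bias of order $m/T$ in the empirical distribution of the residuals. For $m$ proportional to $T$, El Karoui et al. (2013)[5] described one residual through a proximal map. Bellec and Shen (2022)[1] proved such a description with error $O_P(T^{-1/4})$ for Gaussian designs and Lipschitz scores. Formally, these results already suggest a curvature-weighted component in the law of a residual. In convex geometry, Kabluchko et al. (2026)[7] proved asymptotic independence of finitely many coordinates under the curvature measures of $\ell_p$-balls. To our knowledge, no earlier result gives the joint law of the smallest $L^p$ residuals, or a dimension threshold for the plug-in estimator.

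We show that the $m$ observations persist in a weaker form. Near zero the residuals look like $T-m$ ordinary errors and $m$ exceptional ones, all independent. For $p$ near 1 an exceptional residual has size roughly $U^{1/(p-1)}$, with $U$ uniform on $(0,1)$. It follows that the plug-in estimator is consistent exactly when
$$m\,T^{-(p-1)/(2-p)}\longrightarrow0 .$$
The critical dimension is $T^{1/9}$ for $p=1.1$ and $T^{1/2}$ for $p=4/3$. Our assumptions reach the critical dimension for every $p<3/2$.

The proof starts from an exact density of the kind used in [9] and by Skovgaard (1990)[17]. We expand its Jacobian over $m$-subsets, which amounts to the volume sampling of Deshpande et al. (2006)[3]. The usual next step, a local limit theorem in $m$ dimensions, would restrict $m$ severely. We avoid it by using the fact that every linearly perturbed problem also has exactly one solution. This is combined with a splitting device in the spirit of Nummelin (1978)[14] and a two-sided shift reminiscent of Pfister (1981)[15].

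Section 2 gives the law of the small residuals. Section 3 treats covariance estimation. Section 4 collects the lemmas and proofs, and Section 5 concludes.

## 2 The small residuals

### 2.1 Model and assumptions

Consider
$$y_t=x_t'\beta_0+u_t,\qquad t=1,\dots,T,$$
where the $x_t\in\mathbb R^m$ are nonrandom with first coordinate 1. The errors are i.i.d. with a fixed density $f$ and $\tau$th quantile zero, where $\tau\in(0,1)$ is fixed. Both $m$ and $p\in(1,2]$ may depend on $T$. Put $\alpha=p-1$ and
$$\eta(s)=|\tau-I(s<0)|\,|s|^p,\qquad \varphi=\eta',\qquad \psi(s)=\eta''(s)=p\alpha\,|\tau-I(s<0)|\,|s|^{\alpha-1}.$$
Let $\hat\beta$ minimize $\sum_t\eta(y_t-x_t'\beta)$, and let $r_t=y_t-x_t'\hat\beta$.

The $L^p$-quantile $b_p$ of the error solves $E\varphi(u-b_p)=0$. Write $\beta_p=\beta_0+(b_p,0,\dots,0)'$, $\varepsilon_t=u_t-b_p$, $f_p=f(\cdot+b_p)$ and $\kappa_p=E\psi(\varepsilon)$. We set $b_1=0$ and $\kappa_1=f(0)$. Let $X$ be the design matrix and $D_T=X'X/T$.

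**Assumption 2.1** $D_T$ is nonsingular, and there are constants $q>2$ and $C$ such that $T^{-1}\sum_t|x_t'v|^q\le C(v'D_Tv)^{q/2}$ for all $v$ and $T$.

**Assumption 2.2** $p\to p_0\in[1,2]$, and $E|u|^{2(\bar p-1)}<\infty$ for a constant $\bar p$ with $p\le\bar p$ for all large $T$.

**Assumption 2.3** $f$ is continuous and positive near $b_{p_0}$, and there is a constant $C$ with $f(x)\le C\,P(|u-x|\le C)$ for all $x$.

**Remark 2.1** For fixed $m$ and $D_T\to D_0\succ0$, Assumption 2.1 asks only for a bounded empirical moment of order above two. In general it forces $m=O(T^{2/q})$. For Gaussian covariates it holds with probability tending to one when $m\le T^{2/q}$, and $q$ may be arbitrarily close to 2. The inequality in Assumption 2.3 holds for every finite mixture of bounded unimodal densities.

### 2.2 The limit law and the number of almost exact fits

Let $\xi$ have the curvature-weighted density $\psi f_p/\kappa_p$. Fix $\varrho>0$ with
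$$4\varrho\le \tfrac12-\tfrac1q,\qquad 2\varrho\le(1-\tfrac2q)(\tfrac q2-1).$$

**Theorem 2.1** *Suppose Assumptions 2.1–2.3 hold and $p-1\ge T^{-\varrho}$. There is $s_0>0$ such that, for every sequence of measurable functions $F=F_T:\mathbb R\to[0,\infty]$ vanishing outside $(-s_0,s_0)$,*
$$E\Big[\exp\Big(-\sum_{t=1}^TF(r_t)\Big)\,\Big|\,\hat\beta\Big]-\big(Ee^{-F(\varepsilon)}\big)^{T-m}\big(Ee^{-F(\xi)}\big)^{m}\xrightarrow{P}0 .$$

**Remark 2.2** No regularity of $F_T$ is needed, so the theorem applies on arbitrarily small scales. It describes rare events and laws of large numbers. It does not describe the Gaussian fluctuations of centered sums, which are affected by the estimating equations.

Let $N(s)=\#\{t:|r_t|\le s\}$. For $k>1$, with probability tending to one none of the errors $\varepsilon_t$ lies within $T^{-k}$ of zero. The residuals behave differently.

**Theorem 2.2** *Suppose Assumptions 2.1–2.3 hold with $p_0=1$, and fix $k>1$.*

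1. *If $m$ is fixed and $T^{-(p-1)}\to\theta\in[0,1)$, then $N(T^{-k})\xrightarrow{D}\mathrm{Binomial}(m,\theta^k)$.*
2. *If $m\to\infty$ and $mT^{-k(p-1)}\to\lambda<\infty$, then $N(T^{-k})\xrightarrow{D}\mathrm{Poisson}(\lambda)$.*
3. *If $(p-1)\log T\to0$, however fast, then $N(T^{-k})\ge m(1-o_P(1))$.*

## 3 Covariance estimation

### 3.1 The sharp threshold

The estimator of [12] is
$$\hat\Sigma=\frac{\tau(1-\tau)}{\hat\kappa^2}D_T^{-1},\qquad \hat\kappa=\frac1T\sum_{t=1}^T\psi(r_t).$$
The same $\hat\kappa$ enters the plug-in estimator of the fixed-$p$ covariance $E\varphi^2(\varepsilon)\,\kappa_p^{-2}D_T^{-1}$. Put
$$\gamma=\frac{p-1}{2-p},\qquad \Lambda_T=mT^{-\gamma},$$
with $\Lambda_T=0$ if $p=2$, and let $\gamma_0=\lim\gamma$. Define $K_1=1$ and, for $1<p<3/2$,
$$K_p=\Gamma(1-\gamma)\,\frac{p f(b_p)}{\kappa_p}\,\big(p(p-1)\big)^{\gamma}\big(\tau^{1+\gamma}+(1-\tau)^{1+\gamma}\big).$$

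**Theorem 3.1** *Suppose Assumptions 2.1–2.3 hold and $p-1\ge T^{-M}$ for an arbitrary constant $M>0$. Then*
$$\hat\kappa/\kappa_p\xrightarrow{P}1\quad\text{if and only if}\quad\Lambda_T\to0 .$$
*If $\Lambda_T\to\lambda\in(0,\infty]$, the following limits hold in distribution on $[0,\infty]$.*

1. *If $\lambda=\infty$, then $\hat\kappa\to\infty$.*
2. *If $m$ is fixed, then $T^{-(p-1)}\to\theta=\lambda/m$. The limit of $\hat\kappa/\kappa_p$ equals $1-\theta$ with probability $(1-\theta)^m$, and $\infty$ otherwise.*
3. *If $\lambda<\infty$, $m\to\infty$ and $p_0=1$, the limit of $\hat\kappa/\kappa_p$ equals $1$ with probability $e^{-\lambda}$, and $\infty$ otherwise.*
4. *If $\lambda<\infty$ and $p_0>1$, then $p_0<3/2$ and $\hat\kappa\to\kappa_{p_0}+\mathcal S$, where $\mathcal S$ is positive stable with $Ee^{-\omega\mathcal S}=\exp(-\lambda K_{p_0}\omega^{\gamma_0})$.*

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, let $m$ be fixed, $D_T\to D_0\succ0$, $p\to1$ and $T^{-(p-1)}\to\theta\in[0,1]$. For $z>0$ consider the intervals $\hat\beta_j\pm z(\hat\Sigma_{jj}/T)^{1/2}$.*

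1. *For each slope, the coverage tends to*
$$(1-\theta)^m\Big(2\Phi\Big(\frac z{1-\theta}\Big)-1\Big),$$
*read as $0$ when $\theta=1$.*
2. *If $\Delta_\tau=E[(\tau-I(u<0))\log|u|]\ne0$, the coverage of the intercept of $\beta_0$ tends to $0$ for every $\theta$.*

**Remark 3.1** For $m=4$ and $T=1000$, the formula in part 1 with $z=1.96$ gives about $0.06$ at $p=1.1$ and $2\times10^{-5}$ at $p=1.01$. The relevant scale is logarithmic, so these limits are only a rough guide at such sample sizes. Satisfactory normal quantile plots are reported in [12] for similar settings. Our results concern the exact minimizer, and we have not tried to reproduce those plots.

**Remark 3.2** Two statements of [12] need qualification. Its Assumption 4.5 requires uniform convergence of $T^{-1}\sum_t\psi(y_t-x_t'\beta)$ over a ball. For $p<2$ the supremum of this average is infinite once a residual vanishes inside the ball. Theorem 3.1 recovers the iterated limit of [12, Theorem 4.2] without that assumption.

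Also, we show below that $b_p=(p-1)(\Delta_\tau/f(0)+o(1))$. When $\Delta_\tau\neq0$, the centering at $\beta_0$ in [12, Theorem 4.1] therefore requires $\sqrt T(p-1)\to0$. For errors uniform on $(-\tau,1-\tau)$, for example, $\Delta_\tau=\tau(1-\tau)\log\frac{1-\tau}\tau$.

### 3.2 A corrected estimator

Discard the residuals below $m/T$ and restore the lost mass:
$$\tilde\kappa=\frac1{T\,(1-(m/T)^{p-1})}\sum_{t=1}^T\psi(r_t)\,I(|r_t|>m/T).$$

**Theorem 3.2** *Under the hypotheses of Theorem 2.1, $\tilde\kappa/\kappa_p\xrightarrow{P}1$, whatever the behavior of $\Lambda_T$.*

## 4 Proofs

Throughout, $T$ is large, $L=\log T$, and $c,C$ are positive constants independent of $T$. For an index set $S$, $X_S$ consists of the corresponding rows of $X$.

Replacing $x_t$ by $D_T^{-1/2}x_t$ leaves the residuals unchanged. So we take $X'X=TI_m$ and write $r_t=\varepsilon_t-x_t'\hat\delta$, where $\hat\delta=D_T^{1/2}(\hat\beta-\beta_p)$ in the original coordinates. Assumption 2.1 and Hölder's inequality give
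$$\max_t|x_t|\le CT^{1/q},\qquad m\le CT^{2/q},\qquad \|X_S'X_S\|\le CT(|S|/T)^{1-2/q}.\tag{4.1}$$

The decreasing functions $b\mapsto E\varphi(u-b)$ converge pointwise, and their limit changes sign strictly at $b_{p_0}$. Hence $b_p\to b_{p_0}$. Fix $s_0\le1/2$ such that the $f_p$ are equicontinuous and at least $c$ on $[-3s_0,3s_0]$. Assumption 2.3 also makes $f$ bounded. We have
$$\int_{-s}^s\psi=ps^\alpha,\qquad \int\psi(r)f_p(r+w_T)\,dr\to\kappa_{p_0}\in(0,\infty)\quad\text{whenever }w_T\to0,\tag{4.2}$$
and the limit is the same if the integral is restricted to $[-L,L]$. For $p_0=1$ this holds because $\psi$ has mass tending to one on each $[-s,s]$ and tends to zero uniformly outside it. For $p_0>1$, use dominated convergence on $[-s_0,s_0]$, and boundedness of $\psi$ with $L^1$-continuity of translations outside.

We use the matrix Chernoff bound of Tropp (2012)[18]. If independent positive semidefinite $m\times m$ matrices have norms at most $b$ and their sum has mean $\succeq\mu I_m$, then the sum is $\succeq\frac\mu2I_m$ with probability at least $1-me^{-\mu/(8b)}$.

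Four lemmas precede the proof of Theorem 2.1. None needs a lower bound on $\alpha$.

**Lemma 4.1** *We have $|\hat\delta|=O_P(\sqrt{m/T})$. The set $\mathcal E=\{t:|x_t'\hat\delta|>1/L\}$ satisfies $|\mathcal E|=o_P(mT^{-\varrho})$.*

Proof. Let $R(\varepsilon,w)=\eta(\varepsilon-w)-\eta(\varepsilon)+w\varphi(\varepsilon)$. Then $\hat\delta$ minimizes the convex function
$$-\frac1T\sum_t\varphi(\varepsilon_t)x_t'\delta+\frac1T\sum_tR(\varepsilon_t,x_t'\delta).\tag{4.3}$$
Let $\bar w$ be $w$ clipped to $[-s_0,s_0]$ and put $\bar R(\varepsilon,w)=R(\varepsilon,\bar w)$. Then $0\le\bar R\le R$ and $\bar R(\varepsilon,0)=0$. Since $|\varphi(s)-\varphi(s')|\le2|s-s'|^\alpha$, the function $\bar R$ is 2-Lipschitz in $w$. For $|w|\le s_0$ we have $E\psi(\varepsilon-w)\ge c$, so for all $w$
$$E\bar R(\varepsilon,w)\ge c\bar w^2\ge c(w^2-s_0^{2-q}|w|^q).$$

Consider the sphere $|\delta|=\rho=K\sqrt{m/T}$ with $K$ fixed. As $\rho\to0$, Assumption 2.1 gives $T^{-1}\sum_tE\bar R(\varepsilon_t,x_t'\delta)\ge c\rho^2/2$ there. The contraction inequality [11, Theorem 4.12] states that applying 1-Lipschitz functions vanishing at zero to the terms at most doubles the expected supremum of the absolute value of a Rademacher sum. After symmetrization it yields
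$$E\sup_{|\delta|=\rho}\Big|\frac1T\sum_t(\bar R-E\bar R)(\varepsilon_t,x_t'\delta)\Big|\le C\rho\sqrt{m/T}.$$
The linear term in (4.3) obeys the same bound, because $E\varphi(\varepsilon)=0$ and $E\varphi^2(\varepsilon)\le C$. Hence (4.3) is positive on the sphere with probability at least $1-C/K$, and convexity proves the first claim. Finally,
$$|\mathcal E|\le CTL^q|\hat\delta|^q=O_P\big(mL^q(m/T)^{q/2-1}\big)=O_P(mL^qT^{-2\varrho}).\qquad\Box$$

Given the data, draw an $m$-subset $h\subset\{1,\dots,T\}$ with probability proportional to $\det(X_h)^2\prod_{t\in h}\psi(r_t)$. This set takes the place of the interpolated observations.

Let $g=\varphi^{-1}$. For $v\in\mathbb R^m$, equip $V_v=\{a\in\mathbb R^T:X'a=v\}$ with its Lebesgue measure. For given $(h,\delta)$ define
$$\chi_t(s)=f_p(g(s)+x_t'\delta)\times\begin{cases}1,&t\in h,\\ g'(s),&t\notin h,\end{cases}\qquad \Pi(h,\delta,a)=T^{-m/2}\det(X_h)^2\prod_{t=1}^T\chi_t(a_t).$$

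**Lemma 4.2** *For every $v$, $\Pi$ is a probability density in $h$, $\delta\in\mathbb R^m$ and $a\in V_v$. For $v=0$ it is the joint density of $h$, $\hat\delta$ and $a=(\varphi(r_t))_{t\le T}$.*

Proof. The equations $\varepsilon=X\delta+g(a)$ and $X'a=v$ say that $\delta$ is a critical point of $\sum_t\eta(\varepsilon_t-x_t'\delta)+v'\delta$. This function is strictly convex and coercive. So $(\delta,a)\mapsto X\delta+g(a)$ is a locally Lipschitz bijection from $\mathbb R^m\times V_v$ onto $\mathbb R^T$. Since $|x_t|^2<T$, no coordinate is constant on $V_v$. Thus almost every $a$ has nonzero coordinates, and all residuals are nonzero almost surely.

Complete $X/\sqrt T$ to an orthogonal matrix $(X/\sqrt T,\,U)$ and put $\Xi=\operatorname{diag}(g'(a_t))$. The Jacobian is
$$|\det(X,\ \Xi U)|=T^{m/2}\det(U'\Xi U)=T^{m/2}\sum_{|h|=m}\det(U_{h^c})^2\prod_{t\notin h}g'(a_t)$$
by the Cauchy–Binet formula. Complementary minors of an orthogonal matrix agree up to sign, so $\det(U_{h^c})^2=T^{-m}\det(X_h)^2$. Changing variables in $\prod_tf_p(\varepsilon_t)\,d\varepsilon$ shows that $\sum_h\Pi$ is the density of $(\delta,a)$. When $v=0$, $g'(a_t)=1/\psi(r_t)$, so the summands are proportional to the probabilities that define $h$. $\Box$

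From now on $a_t=\varphi(r_t)$. Let $J=\varphi([s_0,2s_0])$ and let $J'$ be its middle third. On $[s_0,2s_0]$ we have $\psi\asymp\alpha$. Hence $|J|\asymp\alpha$, and $g(J')$ has length at least $c$.

**Lemma 4.3** *Let $S=\{t\notin h\cup\mathcal E:a_t\in J'\}$. With probability tending to one, $X_S'X_S\succeq cTI_m$. Moreover, $\#\{t:|r_t|>L\}=o_P(T)$ and $\#\{t\in h:|r_t|>L\}=o_P(m)$.*

Proof. Let $S_0$ be the set of $t$ with $\varepsilon_t$ in the middle third of $g(J')$. By the matrix Chernoff bound and (4.1), $X_{S_0}'X_{S_0}\succeq cTI_m$ with probability tending to one. Now $S\supset S_0\setminus(h\cup\mathcal E)$ and $|h\cup\mathcal E|=o_P(T)$, so (4.1) gives the first claim. The second follows from Lemma 4.1 and tightness of $\varepsilon$.

Let $H=\sum_t\psi(r_t)x_tx_t'$. By the first claim, $H\succeq c\alpha TI_m$ with probability tending to one. Differentiating the Cauchy–Binet expansion of $\det H$ gives $P(t\in h\mid\text{data})=\psi(r_t)x_t'H^{-1}x_t$. Also $\psi(r)\le2\alpha$ for $|r|>L$. On that event, the conditional mean of the last count is therefore at most $CT^{-1}\sum_{|r_t|>L}|x_t|^2$. This is $o_P(m)$ by (4.1) and the second claim. $\Box$

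We next set aside some coordinates whose job is to absorb changes in the others. Put $\sigma=|J|/(6L)$. For $t\notin h\cup\mathcal E$ we have $c_0/\alpha\le\chi_t\le C/\alpha$ on $J$, for a constant $c_0>0$. Independently for each such $t$ with $a_t\in J$:

- draw $W_t\sim N(a_t,\sigma^2)$;
- if $W_t\in J'$, put $t$ into a set $B$ with probability $c_0/(\alpha L\chi_t(a_t))\le1/L$.

Retain $W_t$ only for $t\in B$. By Lemma 4.2, the joint density of $(h,\hat\delta,B,W_B,a)$ is
$$\Pi^*=C_*\prod_{t\notin B}\chi_t(a_t)\big(1-k_t(a_t)\big)\prod_{t\in B}I(a_t\in J)\,e^{-(a_t-W_t)^2/(2\sigma^2)}.\tag{4.4}$$
Here $k_t(a_t)\in[0,1/L]$ is the probability that $t$ enters $B$, and $C_*$ depends only on $(h,\delta,B,W_B)$. The same randomization can be applied to $\Pi$ on $V_v$. Consequently, **the same function $\Pi^*$ has total mass one for every $v$.**

Let $\mathcal G$ be generated by $(h,\hat\delta,B,W_B)$. Each $t\in S$ enters $B$ with conditional probability at least $c/L$. By Lemma 4.3 and the matrix Chernoff bound, the event
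$$\Omega=\{X_B'X_B\succeq c(T/L)I_m\}\in\mathcal G$$
has probability tending to one for a suitable $c$. Also $E|B|\le T/L$. On $\Omega$ put $d_t=\sigma^{-1}X_B(X_B'X_B)^{-1}x_t\in\mathbb R^B$. Then
$$\sigma X_B'd_t=x_t,\qquad |d_t|\le CL^{3/2}T^{-4\varrho}/\alpha.\tag{4.5}$$
For $t\notin B$, let $\ell_t\in V_0$ equal $1$ at $t$, $-\sigma d_t$ on $B$, and $0$ elsewhere. Put $a^{(t)}=a-a_t\ell_t$. Off $\Omega$, or if $t\in B$, put $a^{(t)}=a$.

**Lemma 4.4** *Let $Q$ be a nonrandom compact interval such that $\varphi(Q)$ has length at most $\alpha T^{2\varrho}$. Put $A=\{t\notin B:r_t\in Q\}$ on $\Omega$ and $A=\emptyset$ otherwise. For $t\in A$, let $\nu_t$ be the law on $Q$ with density proportional to*
$$f_p(r+x_t'\hat\delta)\quad\text{if }t\notin h,\qquad\qquad\psi(r)f_p(r+x_t'\hat\delta)\quad\text{if }t\in h.$$
*Let $\mathcal F_t$ be generated by $\mathcal G$, $A$ and $a^{(t)}$. With probability $1-O(T^{-3})$, for every $t\in A$ the conditional law of $r_t$ given $\mathcal F_t$ has a density between $e^{-C/L}$ and $e^{C/L}$ with respect to $\nu_t$.*

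Proof. Let $Z=(a_B-W_B)/\sigma$. By construction, $P(\|Z\|_\infty>L)\le2Te^{-L^2/2}$. If $\|Z\|_\infty\le L$, changing $Z$ by a vector of norm at most one keeps every $a_j$, $j\in B$, in $J$. This is because $W_j\in J'$ and $2L\sigma=|J|/3$.

Fix $t$ and $\varsigma=\pm\alpha T^{3\varrho}$. On $\Omega$ we have $|\varsigma d_t|\le1$ by (4.5). For fixed $(h,\delta,B,W_B)$, the translation $Z\mapsto Z+\varsigma d_t$ carries $V_0$ onto $V_{\varsigma x_t}$ and preserves Lebesgue measure. Where $\|Z\|_\infty\le L$, it multiplies (4.4) by $\exp(-\varsigma Z'd_t-\varsigma^2|d_t|^2/2)$. The vector $\varsigma x_t$ is nonrandom, and the total mass of $\Pi^*$ for this value of $v$ is one. Hence
$$E\big[I(\Omega)\,I(\|Z\|_\infty\le L)\,e^{-\varsigma Z'd_t}\big]\le e^{1/2}.$$
Apply Markov's inequality for both signs and all $t$. Except with probability $O(Te^{-L^2/2})$, on $\Omega$ we get
$$\|Z\|_\infty\le L,\qquad\max_t|Z'd_t|\le L^2/(\alpha T^{3\varrho}).\tag{4.6}$$

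Given $\mathcal G$, the pair $(a_t,a^{(t)})$ is a linear coordinate system on $V_0$. For $t\in A$, the conditional density of $a_t$ given $\mathcal F_t$ is therefore proportional to $\Pi^*$ along the segment $\{a+w\ell_t:a_t+w\in\varphi(Q)\}$. On this segment $|w|\le\alpha T^{2\varrho}$, and only the coordinates in $B\cup\{t\}$ move. If the observed $a$ satisfies (4.6), the last product in (4.4) changes by the factor
$$\exp\big(wZ'd_t-w^2|d_t|^2/2\big)=\exp\big(O(L^2T^{-\varrho})\big).$$
So the conditional density is proportional to $\chi_t\,e^{O(1/L)}$. The substitution $a_t=\varphi(r)$ finishes the proof. $\Box$

**Proof of Theorem 2.1.** Replacing $F$ by $\min(F,T)$ changes each term by at most $Te^{-T}$, so assume $F\le T$. Lemma 4.4 applies with $Q=[-L,L]$, since $|\varphi(Q)|\le2L\le\alpha T^{2\varrho}$. Residuals indexed by $B$ are at least $s_0$. On $\Omega$, therefore, $\sum_tF(r_t)$ equals $Y=\sum_{t\in A}F(r_t)$.

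We first factorize the Laplace transform. Let $\mathcal G'$ be generated by $\mathcal G$ and $A$. For $\omega\in[0,1]$ put
$$\mathcal L(\omega)=E[e^{-\omega Y}\mid\mathcal G'],\qquad \mu_t(\omega)=\frac{\nu_t(Fe^{-\omega F})}{\nu_t(e^{-\omega F})},\qquad\mu=\sum_{t\in A}\mu_t.$$
Let $\mathcal B_t\in\mathcal F_t$ be the event that $t\in A$ and the conclusion of Lemma 4.4 fails for $t$. For $t\in A$, the variable $Y-F(r_t)$ is determined by $\mathcal F_t$. Off $\mathcal B_t$, the quantities
$$E[F(r_t)e^{-\omega Y}\mid\mathcal F_t]\qquad\text{and}\qquad\mu_t(\omega)\,E[e^{-\omega Y}\mid\mathcal F_t]$$
thus agree within a factor $e^{\zeta}$, where $\zeta=2C/L$. Both always lie in $[0,T]$. Taking expectations given $\mathcal G'$ and summing over $t\in A$ gives
$$e^{-\zeta}\mu\mathcal L-\mathrm{Err}\le-\mathcal L'\le e^\zeta\mu\mathcal L+\mathrm{Err},\qquad\mathrm{Err}=T\sum_tP(\mathcal B_t\mid\mathcal G')=O_P(1/T).$$
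Put $\mathcal P=\exp(-\int_0^1\mu)=\prod_{t\in A}\nu_t(e^{-F})$. Integrating the two inequalities from $\mathcal L(0)=1$ yields
$$\mathcal P^{\,e^{\zeta}}-\mathrm{Err}\le\mathcal L(1)\le\mathcal P^{\,e^{-\zeta}}+\mathrm{Err}.$$
Since $0\le\mathcal P\le1$ and $\zeta\to0$, we get $\mathcal L(1)=\mathcal P+o_P(1)$.

It remains to identify $\mathcal P$. Let $\pi_t=\nu_t(1-e^{-F})$ for $t\in A$ and $\pi_t=0$ otherwise. Let $\bar\pi_t=E(1-e^{-F(\xi)})$ for $t\in h$ and $\bar\pi_t=E(1-e^{-F(\varepsilon)})$ for $t\notin h$. There are three kinds of indices.

- For $t\in A\setminus\mathcal E$, the ratio $f_p(r+x_t'\hat\delta)/f_p(r)$ tends to one uniformly on $(-s_0,s_0)$. The normalizing constant of $\nu_t$ is $1+o(1)$ if $t\notin h$. By (4.2) it is $\kappa_p+o(1)$ if $t\in h$. So $\pi_t=(1+o(1))\bar\pi_t$ uniformly.
- For $t\in A\cap\mathcal E$ and $|r|<s_0$, Assumption 2.3 gives $f_p(r+x_t'\hat\delta)\le C\int_{-C}^Cf_p(s+x_t'\hat\delta)\,ds$. On $[-C,C]\subset Q$ we have $\psi\ge c\alpha$. Hence $\pi_t\le C\bar\pi_t/\alpha$. By Lemma 4.1, $|\mathcal E|/\alpha=o_P(m)$.
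- By Lemma 4.3 and the properties of $B$ and $\Omega$, there are $o_P(T)$ indices outside $A$, and $o_P(m)$ of them belong to $h$.

Write $\bar\pi=\sum_t\bar\pi_t$. Summing over $h$ and its complement separately gives $\sum_t|\pi_t-\bar\pi_t|\le\zeta'\bar\pi$ with $\zeta'=o_P(1)$. Therefore
$$\Big|\prod_t(1-\pi_t)-\prod_t(1-\bar\pi_t)\Big|\le\min\big(\zeta'\bar\pi,\ e^{-(1-\zeta')\bar\pi}\big)=o_P(1),$$
whatever the size of $\bar\pi$. The first product is $\mathcal P$ and the second is the product in the theorem. Both are bounded, as is $\mathcal L(1)$, so the convergence holds in $L^1$. Since $P(\Omega)\to1$ and $\hat\beta$ is $\mathcal G'$-measurable, conditioning on $\hat\beta$ completes the proof. $\Box$

**Proof of Theorem 2.2.** In parts 1 and 2 we have $\alpha\ge c/L$, so Theorem 2.1 applies to $F(r)=\omega I(|r|\le T^{-k})$. Now $TP(|\varepsilon|\le T^{-k})\to0$, while (4.2) gives $P(|\xi|\le T^{-k})=(1+o(1))T^{-k\alpha}$. Hence
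$$Ee^{-\omega N(T^{-k})}=\big(1-(1+o(1))(1-e^{-\omega})T^{-k\alpha}\big)^m+o(1),$$
which proves both parts.

For part 3, apply Lemma 4.4 to each of the intervals $Q=\pm[e^{-L^2},L]$. This is allowed because $|\varphi(Q)|\le2(L^\alpha-e^{-\alpha L^2})\le C\alpha L^2$. For $t\in(A\cap h)\setminus\mathcal E$,
$$\nu_t(|r|>T^{-k})\le C\,\frac{\int_{T^{-k}}^Lr^{\alpha-1}dr}{\int_{e^{-L^2}}^{s_0}r^{\alpha-1}dr}\le\frac{CL}{\min(L^2,1/\alpha)}\to0.$$
So the expected number of such $t$ with $|r_t|>T^{-k}$ is $o(m)$. On $\Omega$, any other $t\in h$ with $|r_t|>T^{-k}$ lies in $\mathcal E$ or has $|r_t|>L$. By Lemmas 4.1 and 4.3 there are $o_P(m)$ of these. $\Box$

The results of Section 3 need one more lemma. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, independent of the errors. For $G=G_T\ge0$ put
$$Y_0(G)=\frac1T\sum_{t\le T-m}G(\varepsilon_t),\qquad Y_1(G)=\frac1T\sum_{j\le m}G(\xi_j).$$

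**Lemma 4.5** *Let $\alpha\ge T^{-\varrho}$, and let $G$ be bounded and Lipschitz on $\{|r|\ge s_0\}$, uniformly in $T$. For each $\omega>0$,*
$$E\big[e^{-\omega T^{-1}\sum_tG(r_t)}\mid\hat\beta\big]=Ee^{-\omega Y_0(G)}\,Ee^{-\omega Y_1(G)}+o_P(1).$$

Proof. Let $G^o=G\,I(|r|\ge s_0)$. We have $|G^o(r_t)-G^o(\varepsilon_t)|\le C/L$ unless $t\in\mathcal E$ or $\varepsilon_t$ is within $1/L$ of $\pm s_0$. There are $o_P(T)$ such indices. Thus both $T^{-1}\sum_tG^o(r_t)$ and $Y_0(G^o)+Y_1(G^o)$ equal $EG^o(\varepsilon)+o_P(1)$. Apply Theorem 2.1 to $F=\omega(G-G^o)/T$. $\Box$

**Proof of Theorem 3.1.** By passing to subsequences, we may treat two ranges of $\alpha$ separately.

Suppose $T^{-M}\le\alpha<T^{-\varrho}$. Then $\Lambda_T\sim m$, so only case 1, or case 2 with $\theta=1$, can occur. Apply part 3 of Theorem 2.2 with $k=2M+4$. With probability tending to one, $\hat\kappa\ge c\alpha T^{k(1-\alpha)-1}\ge cT$, as required.

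Now suppose $\alpha\ge T^{-\varrho}$ and apply Lemma 4.5 with $G=\psi$. Put $s=1/(T\sqrt L)$. With probability tending to one, no $|\varepsilon_t|$ is below $s$. The variance of $Y_0(\psi I(|r|>s))$ is at most
$$CT^{-1}\sup_{|r|>s}\psi(r)\le C\sqrt L\,\alpha T^{-\alpha}\le C/\sqrt L.$$
Its mean is $\kappa_p-pf_p(0)s^\alpha+o(1)$, and $s^\alpha-T^{-\alpha}\to0$. If $p_0=1$ then $pf_p(0)-\kappa_p\to0$, and otherwise $T^{-\alpha}\to0$. In either case,
$$Y_0(\psi)=\kappa_p(1-T^{-\alpha})+o_P(1).\tag{4.7}$$

We turn to $Y_1(\psi)$. First let $p_0\ge3/2$ and fix $\bar\gamma\in(2/q,1)$. Eventually $\gamma\ge\bar\gamma$, so $\Lambda_T\to0$ by (4.1). The bounds $\psi(r)\le2|r|^{\alpha-1}$ and $P(|\xi|\le s)\le Cs^\alpha$ give $P(\psi(\xi)>y)\le Cy^{-\bar\gamma}$ for all $y>0$. Hence $m(1-Ee^{-\omega\psi(\xi)/T})=O(mT^{-\bar\gamma})\to0$. With (4.7) this proves consistency.

Next let $p_0<3/2$, so that $\gamma_0<1$. For $x>0$, the set $\{\psi>Tx\}$ is the interval $(-\rho_{1-\tau},\rho_\tau)$, where $\rho_w=(p\alpha w/(Tx))^{1/(1-\alpha)}$. The integral of $\psi$ over it is
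$$p(p\alpha)^\gamma\big(\tau^{1+\gamma}+(1-\tau)^{1+\gamma}\big)(Tx)^{-\gamma}.$$
Thus $T^\gamma P(\psi(\xi)>Tx)$ is at most $Cx^{-\gamma}$ and tends to $K_{p_0}x^{-\gamma_0}/\Gamma(1-\gamma_0)$. Integrating against $\omega e^{-\omega x}dx$ and using dominated convergence, we obtain
$$Ee^{-\omega Y_1(\psi)}=\Big(1-\big(K_{p_0}\omega^{\gamma_0}+o(1)\big)T^{-\gamma}\Big)^m.\tag{4.8}$$

Convergence of Laplace transforms for all $\omega>0$ implies convergence in law on $[0,\infty]$. Note also that $T^{-\gamma}\to0$ implies $T^{-\alpha}\to0$. The cases now follow from (4.7) and (4.8).

- If $\Lambda_T\to0$, then (4.8) tends to 1 and $T^{-\alpha}\to0$, which gives consistency.
- In case 1, (4.8) tends to 0.
- In case 2, $T^{-\gamma}\to\theta>0$. Hence $\alpha=O(1/L)$ and $T^{-\alpha}\to\theta$, and (4.8) tends to $(1-\theta)^m$ for every $\omega$.
- In cases 3 and 4, $T^{-\gamma}\to0$ and (4.8) tends to $\exp(-\lambda K_{p_0}\omega^{\gamma_0})$. This equals $e^{-\lambda}$ when $p_0=1$.

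Finally, if $\Lambda_T\not\to0$, some subsequence falls under one of the four cases. In none of them does $\hat\kappa/\kappa_p$ tend to 1 in probability. $\Box$

**Proof of Corollary 3.1.** The vector $\sqrt T\hat\delta$ minimizes the convex function
$$v\mapsto-v'\Psi_T+\sum_tR(\varepsilon_t,x_t'v/\sqrt T),\qquad\Psi_T=T^{-1/2}\sum_tx_t\varphi(\varepsilon_t).$$
By (4.2), the mean of the sum tends to $f(0)|v|^2/2$. Its variance tends to zero, because $0\le R(\varepsilon,w)\le2|w|$ for $|w|\le1$ and $\max_t|x_t|/\sqrt T\to0$. Also $\varphi(\varepsilon)\to\tau-I(u<0)$ in $L^2$, and both variables are centered. Lindeberg's theorem then gives $\Psi_T\xrightarrow{D}N(0,\tau(1-\tau)I_m)$.

The Basic Corollary of Hjort and Pollard (1993)[6] says that if a convex random function is pointwise within $o_P(1)$ of a fixed positive definite quadratic form plus a tight linear term, then the two minimizers differ by $o_P(1)$. So $\sqrt T\hat\delta=\Psi_T/f(0)+o_P(1)$.

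Lemma 4.5 is conditional on $\hat\beta$. Hence $\sqrt T\hat\delta$ and $\hat\kappa$ converge jointly to independent limits; when $\theta=1$ this is trivial because $\hat\kappa\to\infty$. The slopes of $\beta_p$ and $\beta_0$ agree. The limiting coverage of a slope is therefore $P(|\mathcal N|\,\mathcal K\le z)$, where $\mathcal N$ is standard normal and $\mathcal K$ is the independent limit of $\hat\kappa/\kappa_p$. This proves part 1.

For part 2, (4.2) gives $E\varphi(u)=E\varphi(u)-E\varphi(u-b_p)=b_p(f(0)+o(1))$. On the other hand, dominated convergence gives
$$E\varphi(u)=pE\big[(\tau-I(u<0))(|u|^\alpha-1)\big]=\alpha(\Delta_\tau+o(1)).$$
If $\theta<1$, then $\alpha\ge c/L$ and $\sqrt T|b_p|\to\infty$, while the interval has length $O_P(T^{-1/2})$. If $\theta=1$, its length is $o_P(T^{-1/2})$, while $\sqrt T(\hat\beta-\beta_p)$ has a nondegenerate normal limit. In both cases the coverage tends to zero. $\Box$

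**Proof of Theorem 3.2.** Let $s=m/T$ and $G=\psi\,I(|r|>s)/(1-s^\alpha)$. By (4.1), $\log(1/s)\asymp L$, so $\alpha/(1-s^\alpha)\le C\max(\alpha,1/L)$ and Lemma 4.5 applies. Moreover,
$$\frac mT\sup G\le\frac{2\alpha}{s^{-\alpha}-1}\le\frac2{\log(1/s)}\to0.$$
Thus $Y_1(G)\to0$ surely, and $\operatorname{Var}Y_0(G)=o(1)\,EG(\varepsilon)$.

It remains to show that $EG(\varepsilon)\to\kappa_{p_0}$. If $p_0>1$, this follows from (4.2) because $s^\alpha\to0$. If $p_0=1$, fix any $s_1>0$. Then $G\to0$ uniformly outside $[-s_1,s_1]$, while
$$\int_{-s_1}^{s_1}G=\frac{p(s_1^\alpha-s^\alpha)}{1-s^\alpha}\to1.$$
Continuity of $f$ at zero gives $EG(\varepsilon)\to f(0)$. $\Box$

## 5 Conclusion

Raising the exponent of the check loss above one turns the $m$ exact fits into $m$ curvature-weighted residuals. For fixed dimension they cease to be almost exact fits on the scale $p-1\asymp1/\log T$. For fixed $p<3/2$ they break the plug-in covariance estimator at dimension $T^{(p-1)/(2-p)}$, and a truncation with the right normalization restores consistency. We have treated a single weight, i.i.d. errors and designs satisfying Assumption 2.1. Composite and penalized fits, designs with many group indicators, and the regime $m\asymp T$ are not covered.
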